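# Three Variables Suffice to Reconstruct a Random Arithmetic Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kayal and Qiao reconstruct a random formula in alternating normal form (ANF) from the singular points of its output. Their proof uses more than 127 variables. We ask how many variables are really needed, and show that the answer is three.

With two variables, the output does not determine the formula. With three, it does, although it defines a smooth surface and has no singular points to exploit. For every number of variables $n\ge3$, we give a deterministic polynomial-time reconstruction algorithm when the leaf coefficients are drawn from a suitable long interval of integers. The algorithm finds a curve on the surface by lattice reduction on its periods. Along the way we prove that the periods of any smooth surface in $\mathbb P^3$ defined over $\mathbb Q$ can be computed in time polynomial in the degree, the bit size and the precision.

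## 1 Introduction

How many variables must a random formula have before it can be recovered from the polynomial it computes? Fewer variables make the problem harder: the formula keeps its size, while the output has fewer coefficients in which to display its structure. We locate the exact point at which recovery becomes possible, and give an efficient algorithm at that point.

**The model.** We use the formulas of Gupta, Kayal and Qiao [GKQ14]. An *ANF formula* of height $0$ is an affine form in $X_1,\dots,X_n$, called a leaf. An ANF formula of height $\Delta$ computes
$$f=f_1f_2+f_3f_4, \tag{1}$$
where the *grandchildren* $f_i$ are computed by ANF formulas of height $\Delta-1$. Its *size* is its number of leaves $s=4^\Delta$, and its formal degree is $2^\Delta$. By a *node* we mean an addition gate. In the distribution $\mathcal D(n,s,S)$, all leaf coefficients are independent and uniform in the finite set $S$.

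**Previous work.** The algorithm of [GKQ14] rests on the fact that the common zeros of $f_1,\dots,f_4$ are singular points of $f$. It restricts $f$ to subspaces of dimension at least 127, and its authors suggest that dimension 6 might be enough. Later algorithms of Medini and Shpilka [MS21] and of Gupta, Saha and Thankey [GST23] treat linearly independent leaves, which requires $n\ge s$.

No refinement of the singular point method reaches $n=3$, because four general surfaces in $\mathbb P^3$ do not meet. To our knowledge, even uniqueness has not been studied there.

**Our contribution.** The main result is an algorithm that works from three variables on.

**Theorem 1.** *There are an absolute constant $c$ and a deterministic algorithm with the following property. Let $n\ge3$, $\Delta\ge2$, $s=4^\Delta$ and $2^{-s}\le\delta<1$. Let*
$$S=\{A+1,\dots,A+M\}\subset\mathbb Z,\qquad M\ge 2^{s^c},\qquad \sqrt\Delta\,M\le A\le sM .$$
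*The algorithm receives these parameters and blackbox access to the output $f$ of a formula from $\mathcal D(n,s,S)$. It uses $\mathrm{poly}(n,s,\log M,1/\delta)$ bit operations. With probability at least $1-\delta$ over the formula, it outputs an ANF formula of size $s$ computing $f$.*

Three is the exact threshold for recovering the hidden formula. Below, *general* means outside a proper Zariski-closed set of coefficients.

**Theorem 2.** *Let $\phi$ be a general ANF formula over $\mathbb C$ of height $\Delta\ge4$.*

1. *If $n\in\{1,2\}$, there are infinitely many ANF formulas with the same size and output as $\phi$, whose quadruples of grandchildren span pairwise different spaces.*
2. *If $n=3$, the homogenized output defines a smooth surface. Every ANF formula with the same size and output agrees with $\phi$ at all nodes of degree at least 8, up to scalars and an automorphism of the tree.*

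The main tool is a worst-case result, stated precisely as Theorem 10.

**Theorem 3.** *Let a smooth surface in $\mathbb P^3$ be given by a rational form of degree $d\ge4$ and bit size $b$. Its primitive period matrix, in an integral basis, can be computed to $L$ bits in time $\mathrm{poly}(d,b,L)$.*

**Remark 4.**

1. **Coefficients of the output.** As in [GKQ14], the last step extracts roots of polynomials of constant degree. Each subformula of height two is written over its own number field of bounded degree.
2. **Limitations.** Theorem 1 needs coefficients with polynomially many bits, and an interval whose length is at most $1/\sqrt\Delta$ times its distance from zero. For large $n$, [GKQ14] allows any large enough $S$ in any field of characteristic zero. We do not subsume that statement.

### 1.1 Discussion

The geometric steps come from computational Hodge theory. Sertöz [Ser19] computes periods by deforming the Fermat surface. Lairez and Sertöz [LS19] apply lattice reduction to periods to find classes of curves. Movasati and Sertöz [MoS19] recover equations of curves from these classes, using a result of Dan [Dan17].

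Our contribution to this method is its complexity analysis. The cost of numerical continuation is well understood for a fixed differential equation as the precision grows (see [LPV23]), and the $p$-adic deformation method is polynomial in the degree (see [PT15]). We know of no earlier bound polynomial in the degree for complex periods of surfaces. The lattice step of [LS19] comes with no a priori bound on the precision, and the worst-case separation bound for quartics in [LS20] is far from polynomial. We prove that polynomial precision suffices on average, in the spirit of Frieze's analysis of low-density subset sum [Fri86].

## 2 Basic Idea and Approach

Let $n=3$ and homogenize, so that $f$ is a form of degree $d=2e$ in $X_0,\dots,X_3$. We want the $f_i$ in (1). Four questions arise.

(Q1) What trace does (1) leave on a smooth surface?

(Q2) Can that trace be computed in time polynomial in $d$?

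(Q3) How do we tell it from a numerical coincidence?

(Q4) How do we pass from the span of the $f_i$ to the $f_i$ themselves?

**Tackling Q1.** The surface contains the curve $f_1=f_3=0$. This gives an integral cohomology class $\lambda$ orthogonal to all holomorphic 2-forms, that is, an integer relation among periods. The remaining periods of $\lambda$ determine the span of the $f_i$.

**Tackling Q2.** Periods satisfy a linear differential equation along a pencil of surfaces. Its coefficients can be exponentially large, so general estimates allow doubly exponential growth of errors. We keep every approximation inside the space of true period vectors, where the Hodge norm limits the growth to a single exponential.

**Tackling Q3.** Changing the leaves moves the surface in only $O(d^2)$ of its roughly $d^3/6$ directions. We show that these directions still destroy every relation other than $\lambda$, at a rate we can bound from below. This is a quantitative form, for ANF formulas, of the infinitesimal Noether–Lefschetz argument [CGGH83].

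**Tackling Q4.** In [GKQ14] the $f_i$ are the most singular members of their span. Here they are smooth. We show instead that they are fairly short among the integer points of the span, a lattice of rank four. We list its short vectors and test each one with the method of Q1–Q3.

**Organization.** Section 3 collects known facts and Section 4 proves Theorem 3. Section 5 treats three variables and proves Theorem 2. Section 6 proves Theorem 1.

## 3 Preliminaries

### 3.1 Polynomials and formulas

Let $P_k$ be the space of complex forms of degree $k$ in $X_0,\dots,X_3$. For a form or a linear functional, $\|\cdot\|$ is the Euclidean norm in the monomial basis. A form is *smooth* if its partial derivatives have no common zero in $\mathbb P^3$. A form has *bit size* $b$ if its coefficients can be written over a common denominator using $b$-bit integers.

We identify a three-variable formula with its vector $a$ of leaf coefficients. Its homogenized output is $f_a\in P_d$, where $d=2e$. We write $V(a)$ and $I(a)$ for the span and the ideal of its grandchildren. If $f_a$ is smooth, the grandchildren have no common zero, by differentiating (1).

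The *cofactor* $c_\ell$ of a leaf $\ell$ is the product of the other inputs to the multiplication gates above $\ell$. The derivatives $\partial f_a/\partial a_i$ are the forms $X_jc_\ell$. A leaf is *active* if the path from the root to it takes the left input of every multiplication gate. There are $d$ active leaves. Their cofactors involve only inactive leaves, and
$$f_a=\sum_{\ell\text{ active}}c_\ell\,\ell . \tag{2}$$

**Fact 5** (Macaulay; see [Voi03, Chapter 6]). *Let $I$ be generated by four forms of degree $k$ without a common zero. The quotient by $I$ vanishes in degrees above $4k-4$ and has dimension one in degree $4k-4$. Multiplication into that degree is a perfect pairing, and the Hilbert function depends only on $k$. In particular, for $k\ge2$,*
$$I_k=\{g\in P_k: gP_{3k-4}\subseteq I_{4k-4}\}.$$

**Lemma 6.** *Let $G$ be a nonzero integer polynomial of degree $k$. Let its arguments $a_i$ be independent and uniform on $S/M$, where $S$ consists of $M$ consecutive integers. For $0<\epsilon\le1$,*
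$$\Pr\big[|G(a)|<\epsilon^k\big]\le k(2\epsilon+1/M).$$

*Proof.* Induct on the number of variables. Let $G$ have degree $j$ in the last one. Its leading coefficient has modulus at least $\epsilon^{k-j}$, except with probability $(k-j)(2\epsilon+1/M)$. In that case $|G|\ge\epsilon^k$ unless the last variable is within $\epsilon$ of one of $j$ roots. □

### 3.2 Summary of concepts from Hodge theory

Let $f\in P_d$ be smooth, with $d\ge4$. Let $J$ be the ideal of its partial derivatives and $Z(f)$ its surface. Let $\Lambda\subset H^2(Z(f),\mathbb Z)$ be the lattice of classes orthogonal to the hyperplane class. Its rank is $N\le d^3$, and the cup product $\langle\cdot,\cdot\rangle$ on it is integral and nondegenerate.

The space $H=\Lambda\otimes\mathbb C$ splits as $H^{2,0}\oplus H^{1,1}\oplus H^{0,2}$. Put $F^3=0$, $F^2=H^{2,0}$, $F^1=H^{2,0}\oplus H^{1,1}$ and $F^0=H$. The *Hodge norm* is given by
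$$|v|^2=\langle v^{2,0},\overline{v^{2,0}}\rangle-\langle v^{1,1},\overline{v^{1,1}}\rangle+\langle v^{0,2},\overline{v^{0,2}}\rangle .$$
In an orthonormal basis for this norm, the matrix of the cup product is unitary.

For $p\in P_{kd-4}$, let $\omega_k(p)\in H$ be the residue of $p\,\Omega/f^k$, where $\Omega=\sum_j(-1)^jX_j\,dX_0\cdots\widehat{dX_j}\cdots dX_3$. The *periods* of $v\in H$ are the functionals
$$\pi_k(v):p\mapsto\langle v,\omega_k(p)\rangle .$$
As $f$ varies among smooth forms, we identify the spaces $H$ by parallel transport. This preserves $\Lambda$ and the cup product.

**Fact 7.**

1. [Gri69] *For $k=1,2,3$, the map $\omega_k$ has image $F^{3-k}$ and induces an isomorphism $P_{kd-4}/J_{kd-4}\cong F^{3-k}/F^{4-k}$. For all $k\ge1$,*
$$\omega_{k+1}(pf)=\omega_k(p),\qquad k\,\omega_{k+1}\Big(\sum_jp_j\partial_jf\Big)=\omega_k\Big(\sum_j\partial_jp_j\Big).$$
2. [Gri69] *When $f$ moves in the direction $g$, the derivative of $\omega_k(p)$ is $-k\,\omega_{k+1}(pg)$.*
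3. [CG80] *Let $\mathrm{res}_f$ be the functional on $P_{4d-8}$ that vanishes on $J_{4d-8}$ and equals $(d-1)^4$ on the Hessian determinant. For $k=1,2,3$ we have $\langle\omega_k(p),\omega_{4-k}(q)\rangle=\kappa_k\,d\,\mathrm{res}_f(pq)$, with absolute constants $\kappa_k\ne0$. The images of $\omega_k$ and $\omega_l$ pair to zero if $k+l<4$.*
4. [Ser19, Section 4] *Let $f=X_0^d+X_1^d+X_2^d-X_3^d$ and $\xi=\exp(2\pi\mathrm i/d)$. The lattice $\Lambda$ is generated by classes indexed by $\beta\in(\mathbb Z/d)^4$, whose periods at the monomial $\prod_j X_j^{\alpha_j-1}$ are $C_\alpha\xi^{\alpha\cdot\beta}$. Here $C_\alpha$ is an explicit product of boundedly many rationals, factors $1-\xi^j$, and values of the Gamma function or its reciprocal at positive multiples of $1/d$.*

**Lemma 8.** *Consider a holomorphic family of smooth forms over a disc. On the concentric disc of half the radius, the Hodge norm of any transported class varies by a factor of at most $2^{O(N^{3/2})}$.*

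*Proof.* Let $\theta$ be the Higgs field of the family. Simpson's basic estimate [Sim90], with the constant from [SS22, §16], states that on a punctured unit disc
$$|\theta_{\partial/\partial t}|\le\tfrac12\tbinom{N+1}{3}^{1/2}\big/\big(|t|\log(1/|t|)\big).$$
Scale our disc to radius one. Every point of the inner disc lies at distance $1/8$ from the centre of some disc of radius $1/4$ in the domain. Applying the estimate to that disc gives $|\theta_{\partial/\partial t}|=O(N^{3/2})$. A transported class satisfies the standard identity $\partial_t|v|^2=-2(\theta_{\partial/\partial t}v,v)$ in the Hodge inner product. Hence $\log|v|$ is $O(N^{3/2})$-Lipschitz on the inner disc. □

## 4 Explicit versions of some Hodge theory concepts

### 4.1 Comparing periods with the Hodge norm

Let $\mu_f$ be the matrix of the map $P_{3d-3}^4\to P_{4d-4}$ given by $(p_j)\mapsto\sum_j p_j\partial_jf$. Put
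$$D(f)=\det(\mu_f\mu_f^{\mathsf T}).$$
If $D(f)\neq0$, then $\mu_f^{\mathsf T}(\mu_f\mu_f^{\mathsf T})^{-1}$ is a right inverse of $\mu_f$, and $f$ is smooth. Conversely, a real smooth form has $D(f)\ne0$ by Fact 5.

Let $\mathcal B=(\mathcal B_1,\mathcal B_2,\mathcal B_3)$, where $\mathcal B_k$ is a set of $\dim P_{kd-4}/J_{kd-4}$ monomials of degree $kd-4$. Put
$$\Gamma_{\mathcal B}(f)=\prod_{k=1}^3\det\big(\mathrm{res}_f(pq)\big)_{p\in\mathcal B_k,\ q\in\mathcal B_{4-k}} .$$
By Fact 5, this is nonzero exactly when each $\mathcal B_k$ is a basis modulo $J$.

**Lemma 9.** *Let $K\ge2$, $\|f\|\le K$ and $|D(f)|\ge1/K$. The following hold for some $E=K^{d^{O(1)}}$.*

1. *Every $g$ with $\|g-f\|\le1/E$ is smooth. The Hodge norms at $f$ and $g$ agree within a factor $E$, and the periods at $g$ satisfy $\|\pi_k(v)\|\le E|v|$ for $k\le3$.*
2. *Suppose also that $|\Gamma_{\mathcal B}(f)|\ge1/K$ for some $\mathcal B$. Then at $f$, every $w\in F^{3-k}$ equals $\omega_k(p)$ for some $p$ with $\|p\|\le E|w|$. Moreover $|v|\le E\|\pi_3(v)\|$ for all $v\in H$.*

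*Proof.* In this proof, *moderate* means at most $K^{d^{O(1)}}$.

(1) The gradient of $D$ is moderate near $f$. So $|D|\ge1/(2K)$ on a ball of radius $4r$ around $f$, with $1/r$ moderate. Lemma 8, applied on complex lines, compares Hodge norms on the ball of radius $2r$. Fix $g$ in this smaller ball.

Consider the part of $Z(g)$ where $X_i=1$ is a coordinate of largest modulus. Cramer's rule gives $X_i^{4d-4}=\sum_j p_j\partial_jg$ with moderate $\|p_j\|$. Thus at each point some $1/|\partial_jg|$ is moderate, and by Euler's identity we may take $j\ne i$.

Near such a point, $\omega_1(p)$ is the form $\pm p\,dX_k\wedge dX_l/\partial_jg$, where $k,l$ are the other two indices. These points project at most $d$-to-one into the unit bidisc of $(X_k,X_l)$. Summing over $i,j$ shows that
$$|\omega_1(p)|^2=\int_{Z(g)}\omega_1(p)\wedge\overline{\omega_1(p)}$$
is moderate for each monomial $p$. This bounds $\pi_1$.

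By Fact 7(2), the entries of $\pi_2$ and $\pi_3$ are constant multiples of first and second derivatives of entries of $\pi_1$ in monomial directions. Cauchy's estimates bound them on the ball of radius $r$.

(2) Write the classes $\omega_k(p)$, for $p\in\mathcal B_k$ and $k\le3$, as the columns of a matrix $U$ in an orthonormal basis. By (1), the norm of $U$ is moderate. Also $|\det U|^2$ is the modulus of the determinant of their cup product matrix. By Fact 7(3), that matrix is block anti-triangular, and its determinant has modulus at least $2^{-d^{O(1)}}|\Gamma_{\mathcal B}(f)|$. Hence $U^{-1}$ has moderate norm.

The columns from $\mathcal B_1,\dots,\mathcal B_k$ span $F^{3-k}$, and $\omega_j(p)=\omega_k(pf^{k-j})$. This proves the first assertion. For the second, apply the first to a unit vector $w$ with $|\langle v,w\rangle|=|v|$. □

Suppose $f$ has coefficients in $\mathbb Q(\mathrm i)$ of bit size $b$, and $D(f)\ne0$. Then both parts apply with $K=2^{(db)^{O(1)}}$. Indeed, $\mathrm{res}_f$ solves a linear system of polynomial size, so $D(f)$ and a suitable $\Gamma_{\mathcal B}(f)$ are nonzero numbers of polynomial bit size.

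### 4.2 Computing periods in polynomial time

**Theorem 10.** *Let $f\in P_d$ be smooth and rational of bit size $b$, with $d\ge4$. There is a basis $\gamma_1,\dots,\gamma_N$ of $\Lambda$, depending only on $f$, with $|\gamma_i|\le2^{(db)^{O(1)}}$. Given $f$ and $L$, a deterministic algorithm computes all $\pi_k(\gamma_i)$ with $k\le3$ to within $2^{-L}$ in time $(dbL)^{O(1)}$.*

*Proof.* Write $\mathrm{poly}$ for $(db)^{O(1)}$. By Fact 7(1) it suffices to compute $\pi_3$. Let $f^0$ be the form in Fact 7(4), and let $f^t=(1-t)f^0+tf$.

*Initial values.* Fact 7(4) identifies the lattice at $f^0$ with the group generated by the vectors $(\xi^{\alpha\cdot\beta})_{\alpha:\,C_\alpha\ne0}$. Expand their entries in a power basis of $\mathbb Z[\xi]$ and compute a Hermite normal form. This gives a basis of $\Lambda$, as combinations of the generators with coefficients of polynomial bit size. Its periods have modulus at most $2^{\mathrm{poly}}$ and can be approximated in polynomial time. We let the $\gamma_i$ be the transports of this basis along the path chosen below.

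*The differential equation.* Let $y(t)=\pi_3(v)$ at $f^t$, and $D(t)=D(f^t)$. For a monomial $p\in P_{3d-4}$, use the right inverse of $\mu_{f^t}$ to write $p\,(f-f^0)=\sum_j p_j\partial_jf^t$. Fact 7 gives $y'(t)(p)=-y(t)(\sum_j\partial_jp_j)$. Thus
$$D(t)\,y'(t)=\mathcal A(t)\,y(t), \tag{3}$$
where $D$ and the entries of $\mathcal A$ lie in $\mathbb Q[t]$ and are computable in time $\mathrm{poly}$.

Period vectors form the subspace $Y_t$ of functionals vanishing on $\ker\omega_3$. By Fact 7(1), this kernel is spanned by the forms
$$(f^t)^{2-k}\Big(k\sum_j p_j\partial_jf^t-f^t\sum_j\partial_jp_j\Big),\qquad k\in\{1,2\},\quad p_j\in P_{kd-3}.$$
So at a point of $\mathbb Q(\mathrm i)$ we can compute the orthogonal projection onto $Y_t$ exactly.

*The path.* Let $k=\max(1,\deg D)$. Since $D(0)D(1)\ne0$, all roots of $D$ are at distance at least $\eta=2^{-\mathrm{poly}}$ from $0$ and $1$. Take $\eta$ to be a power of two.

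Consider the $2k+1$ points $z=\frac12+\frac{\mathrm ij}{4k+2}$ with $0\le j\le2k$. The rays through them from $0$ are separated by angles $\Omega(1/k)$, and so are the rays from $1$. Each root is close in angle to at most one ray of each family. Hence for some $z$, both rays make an angle $\Omega(1/k)$ with every root. We find such a $z$ by approximating the roots.

On the segment from $o\in\{0,1\}$ to $z$, a point $t$ is at distance $\Omega((|t-o|+\eta)/k)$ from all roots. Cut each segment at the fractions $\eta,2\eta,4\eta,\dots$ of its length, measured from $o$. Cut each piece into $O(k)$ equal parts. We obtain points $0=t_0,\dots,t_m=1$ of polynomial bit size, with $m\le\mathrm{poly}$. The step lengths $h_j=|t_{j+1}-t_j|$ are at least $2^{-\mathrm{poly}}$, and no root lies within $8h_j$ of $t_j$.

*Stability.* On the disc $|t-t_j|\le2h_j$ we have $|D(t)|\ge2^{-\mathrm{poly}}$. Apply Lemma 9(1) at $t$, then Lemma 8, then Lemma 9(2) at $t_j$. This gives $E=2^{\mathrm{poly}}$ such that every solution of (3) with $y(t_j)\in Y_{t_j}$ satisfies
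$$\|y(t)\|\le E\,\|y(t_j)\|\qquad\text{for }|t-t_j|\le2h_j. \tag{4}$$

We maintain an approximation that lies exactly in $Y_{t_j}$. From it we compute the Taylor polynomial of order $L'$ of the solution of (3), in exact arithmetic. The recurrence divides only by integers and by $D(t_j)$, so bit sizes stay polynomial. We evaluate at $t_{j+1}$, round with error at most $2^{-L'}$, and project onto $Y_{t_{j+1}}$.

The projection does not increase the error. By (4) and Cauchy's estimates, the errors therefore satisfy
$$\mathrm{err}_{j+1}\le2E\,\mathrm{err}_j+2^{-L'}\big(E\|y(t_j)\|+1\big).$$
Since $\|y(t_j)\|\le E^j\|y(0)\|$, it suffices to take $L'=L+\mathrm{poly}$, and the same precision for the initial values. Finally, $\|y(1)\|\le2^{\mathrm{poly}}$, and Lemma 9(2) gives the bound on $|\gamma_i|$. □

## 5 Formula reconstruction in three variables

Throughout this section a node has degree $d=2e$ with $4\le d\le\sqrt s$. *Moderate* now means at most $2^{s^{O(1)}}$, with an exponent independent of $A$ and $M$. The constant $c$ in $M\ge2^{s^c}$ is chosen last.

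### 5.1 The algorithm

The moderate weight $\Theta$ and the radius $R=(s/\delta)^{O(1)}$ are fixed in the analysis.

> **Algorithm 1: Span$(g)$**, for a nonzero rational $g\in P_d$.
>
> **SP-1.** Divide $g$ by a coefficient of largest modulus. If $D(g)=0$, fail.
>
> **SP-2.** Using Theorem 10 and the LLL algorithm [LLL82], find a nonzero $\gamma\in\Lambda$ that is short in the norm $\|(\pi_3(\gamma),\Theta\pi_1(\gamma))\|$.
>
> **SP-3.** Divide $\pi_2(\gamma)$ by an entry of nearly largest modulus. Recover the result as a rational functional $\psi$ by continued fractions.
>
> **SP-4.** Let $V=\{h\in P_e:\psi(hP_{3e-4})=0\}$. If $\dim V=4$ and $g$ is a quadratic form in a basis of $V$, return $V$. Otherwise fail.

> **Algorithm 2: Descend$(g)$**, for a nonzero rational $g\in P_d$.
>
> **DE-1.** Let $V=\mathrm{Span}(g)$. If $d=4$, choose a rational basis $b_1,\dots,b_4$ of $V$, record the quadratic form $Q$ with $g=Q(b_1,\dots,b_4)$, and return.
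>
> **DE-2.** List the nonzero vectors of $\mathcal L=V\cap\mathbb Z[X_0,\dots,X_3]$ that are at most $R$ times as long as the shortest one.
>
> **DE-3.** Keep those on which Span does not fail. They should span exactly four lines. Find generators $b_i$ of these lines with $g=b_1b_2+b_3b_4$ and record this identity, or fail.
>
> **DE-4.** Call Descend on each $b_i$.

### 5.2 Algebraic nondegeneracy

Setting $f_3f_4=0$ recursively shows that every product of $2^j$ linear forms has an ANF formula of height $j$. The form $(X_0^d+X_1^d)+(X_2^d+X_3^d)$ is a sum of two such products, so it too is the output of an ANF formula of degree $d$. It is smooth. Hence a general formula computes a smooth form at every node.

Define $\Psi_a((p_i)_i)=\sum_ip_i\,\partial f_a/\partial a_i$ for $p_i\in P_{d-4}$. Its image always lies in $I(a)_{2d-4}$.

**Lemma 11.** *If every node computes a smooth form, the image of $\Psi_a$ is the whole hyperplane $I(a)_{2d-4}$.*

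*Proof.* Let $\mathfrak C$ be the ideal generated by the cofactors. We prove by induction on the height that $\mathfrak C_k=I(a)_k$ for $k\ge3e-3$. By Fact 5, this implies $\mathfrak C_k=P_k$ for $k\ge2d-3$.

At height one, $\mathfrak C=I(a)$. At greater heights,
$$\mathfrak C=f_2\mathfrak C^{(1)}+f_1\mathfrak C^{(2)}+f_4\mathfrak C^{(3)}+f_3\mathfrak C^{(4)},$$
where $\mathfrak C^{(i)}$ is the cofactor ideal of $f_i$. By induction it contains all forms of degree at least $2e-3$, and the claim follows.

The image of $\Psi_a$ is $\mathfrak C_{2d-4}$, and $2d-4\ge3e-3$. □

Call an identity $g=h_1h_2+h_3h_4$ a *splitting* if each $h_i$ has half the degree of $g$.

**Lemma 12.**

1. *For general $a$, the forms $h_i$ in any splitting of $f_a$ span $V(a)$.*
2. *Fix $r\in\mathbb C^4$ with at least two nonzero entries. For general formulas $a^{(1)},\dots,a^{(4)}$ of degree $d$, the form $\sum_i r_if_{a^{(i)}}$ has no splitting.*

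*Proof.* In either case, the pairs consisting of parameters and an offending splitting form a constructible set. Suppose its projection to the parameters is dense. By generic smoothness, we can choose an offending splitting holomorphically on some ball of parameters. We may assume that on this ball the split form and the forms at all nodes are smooth.

Differentiating the splitting shows that every parameter derivative of the split form lies in the ideal $I'=(h_1,\dots,h_4)$. By smoothness and Fact 5, $I'_{2d-4}$ is a hyperplane.

In case (1), Lemma 11 gives $I'_{2d-4}=I(a)_{2d-4}$. Fact 5 then gives $I'_e=V(a)$, a contradiction.

In case (2), suppose $r_1r_2\ne0$. The same argument gives $V(a^{(1)})=I'_e=V(a^{(2)})$ throughout the ball. So $V(a^{(1)})$ is constant on an open set, and the first grandchild always lies in one four-dimensional space. But that grandchild can be any monomial of degree $e$, and there are at least ten of these. □

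*Proof of Theorem 2.* (1) We first show that in two or three homogeneous variables, the outputs of ANF formulas are dense among forms of their degree. Binary forms factor into linear forms, which settles that case.

For ternary forms, by induction it suffices that the map $h\mapsto h_1h_2+h_3h_4$ be dominant. The image of its differential is $(h_1,\dots,h_4)_{2e}$. Take $h=(X_0^e,X_1^e,X_2^e,u^e)$ with $u=X_0+X_1+X_2$. The quotient by the first three forms vanishes in degree $2e$ if $e\le2$. If $e\ge3$, multiplication by $u^{e+3}$ maps its part of degree $e-3$ onto its part of degree $2e$, by the strong Lefschetz property [Sta80]. So the differential is surjective.

Consequently, formulas near a general one realize all quadruples near its grandchildren. The quadruples with the same output form a variety whose local dimension is at least $2e+3$ for $n=1$, and at least $3e+3$ for $n=2$. Both numbers exceed 16 when $e\ge8$. The quadruples in a fixed span have dimension at most 16, so infinitely many spans occur.

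(2) Smoothness was shown above. At a node with $e\ge8$, Lemma 12(1) determines the span of the grandchildren. Let $\mathcal V\subset\mathbb P(P_e)$ be the closure of the set of outputs of degree $e$. It is irreducible and contains all monomials. Its codimension is at least $\binom{e+3}3-4\binom{e/2+3}3\ge25$.

By the generalized trisecant lemma [CC02], the span of four general points of an irreducible nondegenerate variety of codimension at least four meets it only in those points. So the grandchildren are determined up to scalars and order. They form a regular sequence, so their pairwise products are linearly independent, and this determines the pairing in (1). Now descend through the tree. □

### 5.3 Random formulas have no spurious period relations

Let $f_a$ be smooth, with hyperplane class $\mathsf h$. Consider the cycles $C=Z(f_1,f_3)$, $C'=Z(f_1,f_4)$ and $C''=Z(f_2,f_4)$. The divisors of $f_1$ and $f_4$ on the surface are $C+C'$ and $C'+C''$. So $C$ and $C''$ have the same class. They are disjoint, so $\langle C,C\rangle=0$. Put
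$$\lambda=[C]-[C']=2[C]-e\mathsf h .$$
From $\langle C,\mathsf h\rangle=e^2$ and $\langle\mathsf h,\mathsf h\rangle=2e$ we get $\lambda\in\Lambda$ and $\langle\lambda,\lambda\rangle=-2e^3$. As $\lambda$ is algebraic, it has type $(1,1)$. Thus $|\lambda|^2=2e^3$ and $\pi_1(\lambda)=0$. The curves move with $a$, so transport preserves $\lambda$.

In this subsection we assume only $|A|\le sM$. We rescale, so that the coordinates of $a$ are uniform on $S/M$.

**Proposition 13.** *There is a moderate $E$, and for every moderate $B$ there is an $\epsilon>0$ with $1/\epsilon$ moderate, such that the following hold with probability at least $1-2^{-3s}$ when $c$ is large enough.*

1. *The form $f_a$ is smooth and $1/E\le\|f_a\|\le E$. For all $v\in H$ we have $|v|/E\le\|\pi_3(v)\|\le E|v|$.*
2. *The kernel of $\pi_2(\lambda)$ is $I(a)_{2d-4}$, and $\|\pi_2(\lambda)\|\ge1/E$.*
3. *Every $\gamma\in\Lambda$ with $|\gamma|\le B$ and $\|\pi_1(\gamma)\|\le\epsilon$ lies in $\mathbb Q\lambda$.*

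*Proof.* *Step 1: good points.* Fix a $\mathcal B$ that gives bases for general $a$. Let $G(a)$ be the product of three nonzero integer polynomials:

- the polynomial $D(f_a)$;
- the numerator of $\Gamma_{\mathcal B}(f_a)$ given by Cramer's rule;
- a minor of $\Psi_a$ of order $\dim P_{2d-4}-1$, which exists by Lemma 11.

These polynomials, and the denominator of $\Gamma_{\mathcal B}(f_a)$, come from determinants of polynomial size. So they have degree $s^{O(1)}$ and moderate coefficients. Their values and gradients are moderate when all $|a_i|\le s+2$.

By Lemma 6 there is an $\eta$, with $1/\eta$ moderate, such that $|G(a)|\ge2\eta$ except with probability $2^{-4s}$. Call a real point *good* if all $|a_i|\le s+2$ and $|G(a)|\ge\eta$. At a good point each of the three factors has a moderate inverse. So Lemma 9 applies with a moderate $K$. This gives (1), where the lower bound on $\|f_a\|$ uses the homogeneity of $D$.

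Differentiating the identity $\pi_1(\lambda)=0$ shows that $\pi_2(\lambda)$ vanishes on the image of $\Psi_a$. At a good point this image is the hyperplane $I(a)_{2d-4}$. Lemma 9(2) gives $\lambda=\omega_2(p)$ with $\|p\|$ moderate, and $\pi_2(\lambda)(p)=-2e^3$. This proves (2).

*Step 2: every other class moves.* Fix a good point $a^0$ and a class $\gamma\in\Lambda\setminus\mathbb Q\lambda$. Let
$$v=\gamma+\frac{\langle\gamma,\lambda\rangle}{2e^3}\,\lambda .$$
Then $v$ is real and nonzero, $\langle v,\lambda\rangle=0$, and $\pi_1(v)=\pi_1(\gamma)$ at all nearby $a$. At $a^0$, the class $w=v^{2,0}-v^{1,1}\in F^1$ satisfies
$$\langle w,\lambda\rangle=0,\qquad \langle v,w\rangle=|w|^2\ge|v|^2/2,\qquad |w|\le|v| .$$

Write $w=\omega_2(p)$ with $\|p\|/|v|$ moderate. Then $p\in\ker\pi_2(\lambda)$, so $p$ lies in the image of $\Psi_{a^0}$. Cramer's rule with the chosen minor gives $p=\sum_ip_i\,\partial f_a/\partial a_i$ with each $\|p_i\|/|v|$ moderate. By Fact 7(2),
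$$\langle v,w\rangle=-\sum_i\frac{\partial}{\partial a_i}\langle v,\omega_1(p_i)\rangle\Big|_{a=a^0}.$$
Hence there are an index $i$ and a monomial $q$ such that $\varphi(a)=\langle v,\omega_1(q)\rangle$ satisfies $|\partial_i\varphi(a^0)|\ge2|v|/E'$, with $E'$ moderate.

By Lemma 9(1), $|\varphi|/|v|$ is moderate on a complex polydisc around $a^0$ whose radius has a moderate inverse. Cauchy's estimates therefore give a power of two $\rho$, with $1/\rho$ moderate, such that
$$|\partial_i\varphi(a)-\partial_i\varphi(a^0)|\le|v|/E'\qquad\text{whenever }\|a-a^0\|_\infty\le\rho .$$
Both $E'$ and $\rho$ are independent of $a^0$ and $\gamma$. Within this cube, changing $a_i$ by $x$ changes $\varphi$ by at least $|x||v|/E'$. Fixing all other coordinates, we obtain
$$\Pr\big[\,\|a-a^0\|_\infty\le\rho\ \text{ and }\ \|\pi_1(\gamma)\|\le\epsilon\text{ at }a\,\big]\le\frac{2\epsilon E'}{|v|}+\frac1M. \tag{5}$$

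*Step 3: the union bound.* Shrink $\rho$, keeping $1/\rho$ moderate, so that every sample with $|G(a)|\ge2\eta$ is within $\rho$ of a good point $a^0$ with coordinates in $\rho\mathbb Z$. The number of such $a^0$ is moderate.

Each $f_{a^0}$ has bit size $s^{O(1)}$, independently of $M$. So Theorem 10 gives a basis of $\Lambda$ with moderate Hodge norms at $a^0$. A nonzero integral class pairs to a nonzero integer with some basis vector. Its norm is therefore at least some $\sigma$ with $1/\sigma$ moderate.

This has two consequences. First, $|v|\ge\sigma/(2e^3)$ in (5), because $2e^3v\in\Lambda$. Second, a class of norm at most $B$ at $a$ has moderate norm $B'$ at $a^0$, and by packing there are at most $(1+2B'/\sigma)^N$ such classes. This number is moderate.

Summing (5) over all $a^0$ and $\gamma$ bounds the remaining failure probability by a moderate multiple of $\epsilon+1/M$. Choose $\epsilon$, and then $c$, to make it at most $2^{-4s}$. □

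**Theorem 14.** *Span runs in time polynomial in $s$, $\log M$ and the bit size of its input. Whenever it returns a space, its input has a splitting. With probability at least $1-2^{-3s}$, it returns $V(a)$ on every nonzero rational multiple of $f_a$.*

*Proof.* The second assertion follows from the check in SP-4, since every complex quadratic form in four variables is a sum of two products.

Assume the conclusions of Proposition 13. After SP-1 the input differs from $f_a$ by a scalar that is moderate and has a moderate inverse. This rescales each $\pi_k$ by a power of that scalar, which we absorb into $E$. In the norm of SP-2, the class $\lambda$ has length at most $E|\lambda|$, whatever $\Theta$ is.

We check that polynomial precision suffices for SP-2. The matrix $(\langle\gamma_i,\gamma_j\rangle)$ is a nonsingular integer matrix of polynomial bit size. So for real $x$ and $v=\sum_i x_i\gamma_i$,
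$$\|x\|\le2^{\mathrm{poly}}|v|\le2^{\mathrm{poly}}E\,\|\pi_3(v)\| .$$
Polynomially many bits of the periods thus preserve all lengths within a factor of two.

LLL then returns a nonzero $\gamma$ of length at most $2^{N+2}E|\lambda|$. Put $B=2^{N+2}E^2|\lambda|$, take $\epsilon$ from Proposition 13, and let $\Theta=\lceil B/\epsilon\rceil$. At $f_a$ we get $|\gamma|\le B$ and $\|\pi_1(\gamma)\|\le\epsilon$. Hence $\gamma=r\lambda$ with $r$ rational. Since $\langle\gamma,\lambda\rangle$ is an integer, $|r|\ge1/(2e^3)$.

So $1/\|\pi_2(\gamma)\|$ is moderate, and $\ker\pi_2(\gamma)=I(a)_{2d-4}$. By Cramer's rule, the ratios of the entries of $\pi_2(\gamma)$ are rationals of bit size $\mathrm{poly}(s,\log M)$. Thus SP-3 recovers them exactly from polynomially many bits. By Fact 5, SP-4 returns $V(a)$.

All precisions are fixed in advance, and a failed rational recovery counts as failure. So the time bound holds for every input. □

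### 5.4 The grandchildren are short lattice vectors

We return to integer coefficients, with $\sqrt\Delta M\le A\le sM$. Let $2\le T\le M^{1/8}$. The next three lemmas show that the grandchildren have comparable lengths, are far from linearly dependent, and nearly generate $\mathcal L$.

**Lemma 15.** *Let $f$ be the output of a random formula of height $j\le\Delta$. Let $Y_j$ be $f(1,1,1,1)$ divided by its expectation. Then $T^{-4}\le Y_j\le T$ with probability at least $1-2/T$.*

*Proof.* Markov's inequality gives the upper bound. The variable $Y_{j+1}$ is distributed as $(YY'+Y''Y''')/2$ for four independent copies of $Y_j$. The variances therefore satisfy $v_{j+1}=v_j+v_j^2/2$, a recursion familiar from polymers on hierarchical lattices [ACK17].

We have $v_0\le M^2/(48A^2)\le1/(48\Delta)$ and $1/v_{j+1}\ge1/v_j-1/2$. So $v_j\le1/32$ for all $j\le\Delta$.

Put $u_j(x)=4\Pr[Y_j<2x]$. Chebyshev's inequality gives $u_j(1/4)\le1/2$. Also $u_0(1/4)=0$, since $A\ge M$. If $Y_{j+1}<2x^2$, each of the two products has a factor below $2x$. Hence $u_{j+1}(x^2)\le u_j(x)^2$.

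Induction on $j$ gives $u_j(4^{-2^k})\le2^{-2^k}$ for all $k\ge0$. Choosing $k$ with $T\le2^{2^k}\le T^2$ proves the lower bound. □

**Lemma 16.** *Fix a real subspace $W\subset P_e$ of dimension at most three. The output $f$ of a random formula of degree $e$ satisfies $\mathrm{dist}(f,W)\ge\|f\|/(Ts^{O(1)})$ with probability at least $1-3/T$.*

*Proof.* Fix the inactive leaves, and let $c_\ell$ be a longest active cofactor. By (2), $\|f\|\le s^{O(1)}M\|c_\ell\|$. Since $c_\ell P_1$ has dimension four, there is a real linear form $u$ of norm one with $c_\ell u\perp W$.

We claim that $\|c_\ell u\|\ge\|c_\ell\|/s^{O(1)}$. Coefficient norms are $L^2$ norms on the unit torus. There $|c_\ell|^2\le\|c_\ell\|^2\dim P_{e-1}$, and the set where $|u|<x$ has measure $O(x)$. For a suitable $x=s^{-O(1)}$, this set carries at most half of $\|c_\ell\|^2$. The claim follows.

Consider the component of $f$ along the unit vector $c_\ell u/\|c_\ell u\|$. It is an affine function of the coefficients of $\ell$, with slope at least $\|c_\ell u\|/2$ in modulus in one of them. Its modulus is at least $M\|c_\ell u\|/(2T)$ for all but $2M/T+1$ values of that coefficient. □

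**Lemma 17.** *Let $f_1,\dots,f_4$ be the outputs of independent random formulas of degree $e\ge4$. Except with probability $O(T^{-1/2})+s^{O(1)}M^{-1/8}$, they are linearly independent, and there are positive integers $q_i\le T$ such that every integer polynomial $\sum_i r_if_i$ has $r_i\in q_i^{-1}\mathbb Z$ for all $i$.*

*Proof.* Let $W$ be the span of the three forms other than $f=f_i$. Let $\bar f$ be the image of $f$ in the free abelian group of integer forms of degree $e$ modulo those in $W$. If $\bar f\ne0$, let $q_i$ be the largest integer dividing it. Then $r_i\in q_i^{-1}\mathbb Z$, and it remains to bound $q_i$.

*Large primes.* Let $G_1$ be the determinant of the coefficients of $f_1,\dots,f_4$ at the monomials $X_0^{e-k}X_1^k$, $0\le k\le3$. Define $G_2$ in the same way with $X_2,X_3$. Both are divisible by $q_i$. They are polynomials of degree $4e$ in disjoint sets of leaf coefficients. Each takes the value 1 when the $f_i$ are suitable monomials, so each is nonzero modulo every prime.

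Except with probability $4e/M$, we have $0<|G_1|\le M^{O(e)}$. Then the $f_i$ are independent, and $G_1$ has $O(e)$ prime factors above $M^{1/8}$. By the Schwartz–Zippel lemma, each of these divides $G_2$ with probability $O(eM^{-1/8})$.

Outside these events, $q_i$ has no prime factor above $M^{1/8}$. If $q_i>T$, it then has a divisor $q$ with $T<q\le M^{1/4}$.

*One prime.* Fix $W$ and a prime $p$, and let the coefficients of the formula for $f$ be uniform in $\mathbb Z_p$. Write $\nu$ for the least valuation of a coefficient. It is additive on products. We show that
$$\Pr[\nu(\bar f)\ge k]\le\tbinom{k+6}6p^{-2k}. \tag{6}$$
We use two observations.

(i) Suppose $z$ is uniform on a coset of a module containing $p^tw_1,\dots,p^tw_r$, where the $w_j$ are independent modulo $p$. Then $\Pr[\nu(z)\ge t+k]\le p^{-rk}$. Indeed, adding a uniform combination of the $p^tw_j$ preserves the law of $z$, and at most one combination modulo $p^k$ gives such a valuation.

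(ii) Suppose each of $m$ nonnegative integer variables is at least $k$ with probability at most $x^k$, for all $k$, conditionally on the earlier ones. Then their sum is at least $k$ with probability at most $\binom{k+m-1}{m-1}x^k$. This is a union bound over the compositions of $k$.

Let $\tau(f)$ be the least valuation of an active cofactor. By (2) and (i), given the inactive leaves, $\nu(f)-\tau(f)$ has tail at most $p^{-4k}$. If $f=h_1h_2+h_3h_4$, then
$$\tau(f)=\min\big(\tau(h_1)+\nu(h_2),\ \tau(h_3)+\nu(h_4)\big).$$
Leaves have $\tau=0$. By induction and (ii),
$$\Pr[\tau(f)\ge k]\le\Big(\tbinom{k+2}2p^{-4k}\Big)^2\le(9/p^4)^kp^{-4k}\le p^{-4k}.$$

Now expose the inactive leaves of $h_1,\dots,h_4$. This fixes the four independent numbers $\tau(h_j)$. Let $c'$ and $c''$ be active cofactors of least valuation in $h_1$ and $h_3$.

Next expose the active leaves of $h_2$. Write $c'h_2=p^\alpha u$ with $\nu(u)=0$. The excess $\alpha-\tau(h_1)-\tau(h_2)$ has tail at most $p^{-4k}$.

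Next expose the active leaves of $h_4$. Write $c''h_4\equiv p^\beta w$ modulo $\mathbb Z_pu$, with $u,w$ independent modulo $p$. Passing to the quotient by $u$ loses at most one of the four directions in (i). So the excess $\beta-\tau(h_3)-\tau(h_4)$ has tail at most $p^{-3k}$.

Only the active leaves of $f$ remain. By (2), $f$ is uniform on a module containing $p^{\alpha+\beta}uX_j$ and $p^{\alpha+\beta}wX_j$ for all $j$. Modulo $p$, the linear multiples of $u$ and those of $w$ form two different four-dimensional spaces, since their greatest common divisors are $u$ and $w$. Together they have dimension at least five, so at least two dimensions survive in the quotient by $W$.

By (i), the positive part of $\nu(\bar f)-\alpha-\beta$ has tail at most $p^{-2k}$. We have bounded $\nu(\bar f)$ by a sum of seven variables, and (ii) gives (6).

*All moduli.* For coefficients uniform modulo $q$, the Chinese remainder theorem and (6) give
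$$\Pr[q\mid\bar f]\le d_7(q)/q^2=O(q^{-3/2}),$$
where $d_7$ is the sevenfold divisor function. Drawing the coefficients from $S$ changes this probability by at most $4sq/M$. Summing over $T<q\le M^{1/4}$ completes the proof. □

### 5.5 Putting everything together

**Theorem 18.** *Let $n=3$, with the other parameters as in Theorem 1. With probability at least $1-\delta$, Descend does not fail, and its calls correspond to the nodes of degree at least four. Each call receives a nonzero rational multiple of the form at its node, and the $b_i$ it records are a basis of the span of the grandchildren. The running time is $\mathrm{poly}(s,\log M,1/\delta)$.*

*Proof.* Take $T=\lceil C_0s/\delta\rceil^2$ for a large constant $C_0$. Except with probability $\delta/2$, the conclusions of Theorem 14 and Lemmas 15–17 hold at every node to which they apply. In Lemma 16 we take $W$ to be the span of the other three grandchildren.

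Consider a node with $e\ge4$. Its grandchildren have nonnegative coefficients, so
$$\|f_i\|\le f_i(1,1,1,1)\le\|f_i\|\sqrt{\dim P_e}.$$
By Lemma 15 their norms agree within a factor $(sT)^{O(1)}$. Lemma 16 then gives, for all real $r$,
$$\Big\|\sum_i r_if_i\Big\|\ge(sT)^{-O(1)}\max_i|r_i|\cdot\max_i\|f_i\|. \tag{7}$$

By Lemma 17, a nonzero vector of $\mathcal L$ has $\max_i|r_i|\ge1/T$. So for a suitable $R=(sT)^{O(1)}$, the list in DE-2 contains every $f_i$. By packing, the list has at most $(2R+1)^4$ members. Since the rank is four, it can be enumerated from a reduced basis in polynomial time.

By (7) and Lemma 17, the coordinates $r_i$ of every listed vector are fractions with numerator and denominator at most $(sT)^{O(1)}$. This is a fixed set of moderately many vectors $r$.

Fix such an $r$ with at least two nonzero entries. The leaf coefficients for which $\sum_i r_if_i$ has a splitting form the projection of an algebraic set cut out by $s^{O(1)}$ equations of degree at most $e$. By Lemma 12(2), this projection is not dense. By the Bézout inequality [Hei83], it lies in a hypersurface of moderate degree. The Schwartz–Zippel lemma and a union bound show that, except with probability $\delta/2$, no such $r$ gives a splitting at any node.

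So DE-3 keeps exactly the listed multiples of the $f_i$. It finds the pairing and the scalars by linear algebra, because the products $f_if_j$ are linearly independent. Each level adds polynomially many bits to the scalars, and there are fewer than $s$ calls to Descend. □

## 6 The formula reconstruction algorithm

It remains to restore the other variables and to build the two lowest levels. As in [GKQ14], we first project and then lift. Our lifting is a Hensel argument.

*Proof of Theorem 1.* **Projection.** Set $X_4=\dots=X_n=0$. The resulting formula is distributed as $\mathcal D(3,s,S)$. Interpolate its output, homogenize, and run Descend. Assume the event in Theorem 18.

At each node of degree at least four we now have an identity $g=Q(b_1,\dots,b_4)$. Here $g$ is a multiple of the restricted node, and the $b_i$ are obtained from the restricted grandchildren by an invertible rational matrix. The restricted grandchildren form a regular sequence, so their pairwise products are linearly independent. Hence $Q$ is nondegenerate. For the same reason, the identity remains true in all $n$ variables when we apply the same scalar and matrix to the unrestricted node and grandchildren.

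**Lifting.** Choose at most two of the variables $X_4,\dots,X_n$ and set the rest to zero. Interpolate $f$ on this subspace. We extend the $b_i$ to it from the root downwards.

Suppose the extension of $g$ is known, and expand $g=Q(b)$ in the chosen variables. For a monomial $m$ of positive degree in those variables, the coefficients $b_{i,m}\in P_{e-\deg m}$ satisfy
$$\sum_{i=1}^4(\partial_iQ)(b^0)\;b_{i,m}=\text{a form determined by }g\text{ and the coefficients of lower order},$$
where $b^0$ is the known restriction. The four forms $(\partial_iQ)(b^0)$ are a regular sequence of degree $e$. They have no syzygy with coefficients of degree less than $e$. So this linear system has a unique solution. That solution is the true coefficient, and therefore has polynomial bit size.

After $O(n^2)$ such lifts we know, at every node of degree four, the quadrics $b_1,\dots,b_4$ in all the variables.

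**The lowest levels.** At each such node we seek a $4\times4$ matrix $U$ with
$$Q(y)=(Uy)_1(Uy)_2+(Uy)_3(Uy)_4,$$
such that each quadric $(Ub)_i$ has rank at most four. A solution exists, because suitable multiples of the hidden grandchildren provide one.

These conditions are $n^{O(1)}$ equations of degree at most five in 16 unknowns. Linear algebra reduces them to boundedly many. A solution over a number field of bounded degree can then be found in polynomial time [BPR06]. Completing squares writes each $(Ub)_i$ as $\ell_1\ell_2+\ell_3\ell_4$.

Combine these expressions with the identities from DE-3 and set $X_0=1$. The result is an ANF formula of size $s$ computing $f$. Every step takes time $\mathrm{poly}(n,s,\log M,1/\delta)$, and we halt on any input that exceeds this bound. □

## 7 Conclusion

A general ANF formula becomes identifiable, above its lowest levels, at exactly three variables. For the distributions in Theorem 1 it becomes efficiently reconstructible at the same point, before its output has any singularities.

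Two restrictions remain. The lower bound on $A$ enters only through Lemma 15 and its use in Theorem 18. In particular, Theorem 14 recovers the span of the grandchildren also for $S=\{1,\dots,M\}$, but we do not know how to separate them in that case. The size of $M$ is used chiefly in the union bound of Proposition 13. We leave open whether three variables suffice for efficient reconstruction when $S$ has polynomial size, or over a finite field.
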